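# Sharp Communication Bounds for Distributed Optimization with Nonconvex Local Costs and Non-Lipschitz Gradients over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the regularity of nonconvex local costs limits the speed of distributed optimization. The average cost is smooth and strongly convex with condition number $\kappa$, and the dimension is unrestricted. The algorithms considered are deterministic, do not depend on the choice of orthonormal coordinates, and communicate in rounds through the Laplacian, with symmetric agents running the same program. They include sampled and delayed forms of the adaptive algorithm of Zhang, Hao, Liu and Ji.

For local gradients with Hölder exponent $\alpha<1$ and small $\epsilon$, the optimal number of rounds for accuracy $\epsilon$ is $\sqrt\kappa\,\log(1/\epsilon)\,d(\epsilon^{1-\alpha})$, up to a factor $O(1/\alpha)$, on every strongly connected digraph. Here $d(\delta)$ is the number of rounds in which a linear filter can average with relative error $\delta$. The matching algorithm uses knowledge of the network and of the cost class. On balanced networks with a fixed spectral gap, an exponential rate independent of the network size is therefore possible if and only if the modulus of the local gradients is Lipschitz. Hölder gradients need $\Theta(\log^2(1/\epsilon))$ rounds, already on complete digraphs with $O(\log(1/\epsilon))$ agents.

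**Index Terms:** Distributed optimization, nonconvex local costs, Hölder gradients, directed networks, lower bounds.

## I. Introduction

In the distributed optimization problem (DOP), networked agents minimize the sum of their private costs by exchanging information with their neighbors. Continuous-time algorithms for it have been developed for balanced digraphs [2] and for unbalanced ones [3], [4]. Zhang, Hao, Liu and Ji [1] proposed the adaptive algorithm

$$
\begin{aligned}
\dot x_i&=-\frac{\nabla f_i(x_i)}{w_i^i}-(\sigma_i+\|e_i\|^2)e_i-\sum_j a_{ij}(v_i-v_j),\\
\dot v_i&=(\sigma_i+\|e_i\|^2)e_i,\qquad \dot\sigma_i=\|e_i\|^2,
\end{aligned}\tag{1}
$$

where $e_i=\sum_j a_{ij}(x_i-x_j)$ and $w_i^i(t)=(e^{-\mathcal Lt})_{ii}$. The local costs may be nonconvex, and the only regularity assumed is that their gradients are Lipschitz.

There are reasons to hope that this assumption can be dropped. Remark 3 of [1] treats smoothness as a convenience of the analysis. The first example of [1] contains a translate of $\|s\|^{4/3}$, whose gradient is only Hölder continuous. Moreover, nonconvex local costs can be very rough while their sum is a well-conditioned quadratic. A centralized method would not notice such roughness.

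The classical communication lower bounds do not notice it either. The bounds of [5], [6] use convex local costs and the time that information needs to cross the network. The bound of [8] for row-stochastic networks assumes Lipschitz local gradients and measures the effect of imbalance. Among upper bounds, the closest is that of Ye, Luo, Zhou and Zhang [7]. For undirected networks and possibly nonconvex local costs, it is optimal in the condition number and the spectral gap up to a factor $\log(\kappa\hat l)$, where $\hat l$ is the ratio of the local to the global smoothness constant. Increasing the number of consensus steps per iteration, as in [9], costs $O(\log^2(1/\epsilon))$ rounds. Gradient tracking removes the second logarithm when the local gradients are Lipschitz. To my knowledge, no lower bound has shown that local roughness forces such losses on networks of bounded diameter.

This paper proves such a bound for the algorithms described in the abstract. The contributions are as follows.

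1) A lower bound is proved for every strongly connected digraph, balanced or not, and every concave modulus of continuity of the local gradients. It allows unlimited local computation, arbitrary adaptive gains and any number of vector messages per round. A matching algorithm is given.

2) The Lipschitz assumption of [1] is shown to be the exact threshold for a size-independent exponential rate. For any weaker modulus on a fixed vertex-transitive network, the optimal asymptotic rate is set by the degree of the minimal polynomial of the Laplacian. It can be slower than the diameter bound by a factor of order $N$. The factor $\log\hat l$ in [7] is shown to be necessary even on complete graphs.

3) For every $\alpha<1$, a three-agent example with a quadratic sum shows that the gains of (1) itself, with no sampling or delay, can tend to infinity.

Section II gives the preliminaries and formulates the problem. Section III proves the bounds. Section IV presents two examples, and Section V concludes.

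*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_*$ is the nuclear norm. $[M]_i$ is the $i$th row of $M$, viewed as a vector, and $J=\mathbf 1\mathbf 1^{\mathrm T}/N$. The letter $C$ denotes positive absolute constants, and $\asymp$ means equality up to absolute constant factors.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G$ be a strongly connected digraph on $N\ge2$ nodes, with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. Thus $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Zero is a simple eigenvalue of $\mathcal L$, and its left eigenvector $\xi$, normalized by $\xi^{\mathrm T}\mathbf 1=1$, is positive.

Fix a group $\Gamma$ of permutations $\pi$ with $a_{\pi(i)\pi(j)}=a_{ij}$. A matrix is *invariant* if it commutes with the permutation matrices $\Pi$ of $\Gamma$. Let $\nu$ be $N$ divided by the size of the smallest orbit, so that $\nu=1$ for transitive $\Gamma$. If $p\in\mathbb R^N$ is constant on orbits, then

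$$\max_i p_i^2\le \nu\|p\|^2/N.\tag{2}$$

Let $\mathcal F_d$ be the span of the products $D_0\mathcal LD_1\cdots\mathcal LD_j$ with $0\le j\le d$, where the $D$'s are invariant diagonal matrices. Its elements are invariant. Call $M$ *averaging* if $M\mathbf 1=M^{\mathrm T}\mathbf 1=\mathbf 1$. For $0\le\delta<1$, define

$$d(\delta)=\min\{d:\ \text{some averaging }M\in\mathcal F_d\text{ has }\|M-J\|\le\delta\}.$$

**Lemma 1.** The following statements hold.

i) $1\le d(\delta)\le d(0)\le N-1$, and $d(\delta)=d(0)$ for small $\delta$.

ii) $d(\delta^k)\le k\,d(\delta)$ for every positive integer $k$.

iii) If some $M\in\mathcal F_d$ has $\|M-J\|\le\delta/(8\nu)$, then $d(\delta)\le d$.

*Proof.* i) The only averaging matrix in $\mathcal F_0$ is $I$. Write the minimal polynomial of $\mathcal L$ as $tq(t)$. Then $q(\mathcal L)/q(0)=\mathbf 1\xi^{\mathrm T}$, and $\xi$ is constant on orbits. Multiplying on the right by $\operatorname{diag}(1/(N\xi_i))$ shows that $J\in\mathcal F_{N-1}$. The last claim holds because $\mathcal F_{d(0)-1}$ is closed and does not contain $J$.

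ii) For averaging $M$, one has $M^k-J=(M-J)^k$.

iii) Put $M_1=M+\operatorname{diag}(\mathbf 1-M\mathbf 1)$ and $\Delta=M_1-J$. Then $\Delta\mathbf 1=0$, and (2) gives $\|\Delta\|\le\delta/(4\sqrt\nu)\le1/4$. The vector $p^{\mathrm T}=\mathbf 1^{\mathrm T}(I-\Delta)^{-1}$ is constant on orbits and satisfies $p^{\mathrm T}\mathbf 1=N$. Hence $p^{\mathrm T}(I-M_1)=0$. Also $\|p-\mathbf 1\|\le2\|\Delta\|\sqrt N$, so $\max_i|p_i-1|\le\delta/2$. The matrix $M_2=I-\operatorname{diag}(p)(I-M_1)\in\mathcal F_d$ is therefore averaging, and $\|M_2-J\|\le\frac\delta4+\frac\delta2\cdot\frac54\le\delta$. ∎

For trivial $\Gamma$, $d(0)$ is the diameter. For transitive $\Gamma$, $\mathcal F_d$ consists of polynomials in $\mathcal L$, and $d(0)+1$ is the degree of the minimal polynomial. Both quantities are familiar from finite-time consensus [10], [11].

### B. Convex Analysis

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio

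$$\Lambda(r)=\omega(r)/r$$

is nonincreasing, and $\omega$ is called *Lipschitz* if $\Lambda$ is bounded. For all $r>0$ and $t\ge0$,

$$\omega(t)\le\omega(r)+\Lambda(r)t.\tag{3}$$

The next lemma is the standard estimate for Nesterov's method [12], with a gradient error added.

**Lemma 2.** Let $f$ be $\tau^2$-strongly convex with 1-Lipschitz gradient and minimizer $s^\star$, where $0<\tau\le1$. Put
$$E(x,p)=\big(2f(x)-2f(s^\star)+\tau^2\|p-s^\star\|^2\big)^{1/2}.$$
For any $g$, let $y=(x+\tau p)/(1+\tau)$, $x^+=y-g$ and $p^+=(1-\tau)p+\tau y-g/\tau$. Then
$$E(x^+,p^+)\le(1-\tau/2)E(x,p)+\sqrt2\,\|g-\nabla f(y)\|.$$

*Proof.* Assume $s^\star=0$ and $f(0)=0$. Suppose first that $g=\nabla f(y)$. Using $f(x^+)\le f(y)-\|g\|^2/2$ and expanding $\|p^+\|^2$ gives
$$\tfrac12E(x^+,p^+)^2\le f(y)+\tfrac{\tau^2}{2}\big[(1-\tau)\|p\|^2+\tau\|y\|^2\big]-\langle g,(1-\tau)(y-x)+\tau y\rangle.$$
By strong convexity, the right side is at most $\frac{1-\tau}2E(x,p)^2$. Since $\|\nabla f\|^2\le2f$, the function $\sqrt{2f}$ is 1-Lipschitz. So $E(x^+,p^+)$ is $\sqrt2$-Lipschitz in $g$, which gives the general case. ∎

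### C. Problem Formulation

Agent $i$ holds a differentiable cost $f_i:\mathbb R^n\to\mathbb R$. The goal is to minimize $f=\frac1N\sum_if_i$. Fix $\kappa\ge2$ and a modulus $\omega$.

**Assumption 1.** The function $f$ is $\kappa^{-1}$-strongly convex with 1-Lipschitz gradient, and its minimizer satisfies $\|s^\star\|\le1$.

**Assumption 2.** For all $i$, $\|\nabla f_i(0)\|\le1$ and
$$\|\nabla f_i(s)-\nabla f_i(s')\|\le\|s-s'\|+\omega(\|s-s'\|).$$

**Remark 1.** The local costs need not be convex. Assumption 1 is stronger than the uniqueness of the minimizer assumed in [1], which only strengthens a lower bound. Uniqueness alone does not suffice for (1): with identical costs, agents that start at a common stationary point with $v_i=0$ never move. No convergence result of [1] is used below.

A *message* is a family of scalars and of vectors in $\mathbb R^n$, indexed by a fixed set that may be infinite. In round $t$, agent $i$ computes a message
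$$\mu_i^t=\Phi_i^t(f_i,e_i^1,\dots,e_i^{t-1})$$
and receives $e_i^t=\sum_ja_{ij}(\mu_i^t-\mu_j^t)$. After $T$ rounds it computes an output $x_i\in\mathbb R^n$ in the same way. The algorithm is *admissible* if two conditions hold.

- **Identical agents.** Agents in the same orbit of $\Gamma$ use the same maps $\Phi_i^t$.
- **Isotropy.** For every orthogonal $Q$,
$$\Phi_i^t(f_i\circ Q^{\mathrm T},Qe^1,\dots,Qe^{t-1})=Q\,\Phi_i^t(f_i,e^1,\dots,e^{t-1}),$$
where $Q$ acts on the vector entries and fixes the scalar entries.

The maps are otherwise arbitrary, and may depend on $\mathcal G,\kappa,\omega$ and the target accuracy. Let $T^\star(\epsilon)$ be the least $T$ for which an admissible algorithm guarantees $\frac1N\sum_i\|x_i-s^\star\|^2\le\epsilon^2$ under Assumptions 1–2, in every dimension.

**Remark 2.** Start (1) from $x_i=v_i=0$ with equal $\sigma_i(0)$. Its gains depend only on norms, and $w_i^i$ is independent of the costs and constant on orbits. So if the agents communicate at $T$ common sampling instants, (1) is admissible for every $\Gamma$. Suppose instead that they communicate continuously with delay $t_0>0$. The state at time $t$ is then an output after $\lceil t/t_0\rceil$ rounds, each message being a trajectory segment. These statements require unique local solutions, which holds for the costs constructed in Theorem 1.

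Trivial $\Gamma$ allows arbitrary use of labels. Componentwise quantization, randomization and matrix-valued messages are outside the model.

## III. Main Result

### A. Lower Bound

The first step turns the absence of an accurate averaging filter into two families of vectors. Their means coincide, yet they remain orthogonal at every agent under all filters of low degree.

**Lemma 3.** Let $0<\delta<1$, $m=d(\delta)$ and $c=(1,0,\dots,0)\in\mathbb R^{1+N}$. There are matrices $U,U'\in\mathbb R^{N\times(1+N)}$, with rows $u_i,u_i'$, such that:

i) $u_{\pi(i)}=\hat\Pi u_i$ and $u'_{\pi(i)}=\hat\Pi u'_i$ for $\pi\in\Gamma$, where $\hat\Pi=\operatorname{diag}(1,\Pi)$;

ii) $\frac1N\sum_iu_i=\frac1N\sum_iu'_i=c$;

iii) $\|u_i\|,\|u_i'\|\le14\nu^{3/2}/\delta$;

iv) $\langle u_i',[MU]_i\rangle=0$ for all $i$ and all $M\in\mathcal F_{m-1}$.

*Proof.* Put $h=8\nu/\delta$. By Lemma 1 iii), the distance from $J$ to $\mathcal F_{m-1}$ in operator norm exceeds $1/h$. The dual of the operator norm is the nuclear norm. So the Hahn–Banach theorem gives a matrix $Y$ with
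$$\operatorname{tr}(MY)=0\ \ (M\in\mathcal F_{m-1}),\qquad\operatorname{tr}(JY)=N,\qquad\|Y\|_*\le Nh.$$
Averaging over $\Gamma$, we may take $Y$ invariant.

Let $b=Y\mathbf 1/N$ and $b'=Y^{\mathrm T}\mathbf 1/N$. These vectors are constant on orbits, have mean 1, and have norm at most $\sqrt Nh$. The invariant matrix $Y_0=Y-bb'^{\mathrm T}$ has zero row and column sums, and $\|Y_0\|_*\le2Nh^2$.

Put $Z'=(Y_0^{\mathrm T}Y_0)^{1/4}$ and $Z=Y_0Z'^{\dagger}$, where $\dagger$ denotes the pseudoinverse. Both are invariant and have zero column sums. The singular value decomposition shows that $ZZ'^{\mathrm T}=Y_0$ and that both have squared Frobenius norm $\|Y_0\|_*$.

Set $U=[\,b\ \ Z\,]$ and $U'=[\,b'\ \ Z'\,]$. Then i) and ii) hold, and $UU'^{\mathrm T}=Y$. The squared row norms are constant on orbits and sum to at most $3Nh^2$. By (2), each is at most $3\nu h^2$, which gives iii).

Finally, $\langle u_i',[MU]_i\rangle=(MY)_{ii}$ is constant on each orbit. Its sum over an orbit is $\operatorname{tr}(DMY)$, where $D$ is the diagonal indicator of that orbit. This trace vanishes because $DM\in\mathcal F_{m-1}$. ∎

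**Theorem 1.** Let $0<R\le1$ satisfy $\Lambda(R)>\nu^{3/2}$, and put $m=d\big(\nu^{3/2}/\Lambda(R)\big)$. For every integer $T\ge0$, there are costs satisfying Assumptions 1–2, in dimension $n=O(N(1+T/m))$, on which every admissible $T$-round algorithm has
$$\|x_i-s^\star\|\ge\frac RC\exp\Big(-\frac{CT}{m\sqrt\kappa}\Big)\quad\text{for all }i.\tag{4}$$

*Proof.* The costs are built from Nesterov's chain [12], with Lemma 3 used to delay progress along it. The proof has two parts.

**Part 1.** Construct the costs.

Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For a symmetric matrix $H$, let
$$\varphi_H(s)=\tfrac12\chi(\|s\|/R)\,s^{\mathrm T}Hs.$$
Differentiating twice gives $\|\nabla^2\varphi_H\|\le C_0\|H\|$, where $C_0\ge1$ is independent of $R$ and $n$. Let $\psi(s)=\max\{\|s\|-R/2,0\}^2$. This function is convex, its gradient is 2-Lipschitz, and $\nabla^2\psi\succeq I$ for $\|s\|\ge R$.

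Put $\gamma=1/(116C_0)$ and $k=\lfloor T/m\rfloor+1$. Define $\theta>0$ by $2\cosh\theta=2+1/(\gamma\kappa)$, so that $\theta\le(\gamma\kappa)^{-1/2}$. Write
$$s=(y_0,z_1,y_1,\dots,z_{2k},y_{2k}),\qquad y_l\in\mathbb R,\quad z_l\in\mathbb R^{1+N}.$$
Take $u_i,u_i'$ from Lemma 3 with $\delta=\nu^{3/2}/\Lambda(R)$. Define symmetric matrices $H_i$ and costs $f_i$ by
$$\tfrac12s^{\mathrm T}H_is=\sum_{l=1}^{2k}\big(y_{l-1}\langle u_i,z_l\rangle+y_l\langle u_i',z_l\rangle\big)+\tfrac12e^{-\theta}y_{2k}^2,$$
$$f_i(s)=\Big(\frac1{2\kappa}+\gamma\Big)\|s\|^2+2\gamma C_0\psi(s)-\gamma\varphi_{H_i}(s)-\lambda y_0,\tag{5}$$
where $\lambda$ is chosen below.

*Step 1.* Verify Assumption 1. The average $f$ has the form (5), with $H_i$ replaced by $\bar H=\frac1N\sum_iH_i$. Introduce the coordinates $p_{2l}=y_l$ and $p_{2l-1}=\langle c,z_l\rangle$. By Lemma 3 ii), $\bar H$ acts on $(p_0,\dots,p_{4k})$ as the adjacency matrix of a path, with $e^{-\theta}$ added to the last diagonal entry. It vanishes on the remaining coordinates. Hence $\|\bar H\|\le2$.

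For $\|s\|<R$, the term $\gamma\|s\|^2$ dominates the curvature of $\gamma\varphi_{\bar H}$. For $\|s\|\ge R$, the term $2\gamma C_0\psi$ does. Away from the sphere $\|s\|=R/2$, it follows that
$$\kappa^{-1}I\preceq\nabla^2f\preceq(\kappa^{-1}+8\gamma C_0)I\preceq I.$$
Since $\nabla f$ is continuous, $f$ has the required convexity and smoothness.

Let $s^\star$ have coordinates $p_j=p_0e^{-j\theta}$, with all others zero, and choose $p_0>0$ so that $\|s^\star\|=R/2$. Put $\lambda=\gamma e^\theta p_0$. Substitution gives $\nabla f(s^\star)=0$. Moreover,
$$\sum_{j=2k}^{4k}p_j^2=e^{-4k\theta}\sum_{j=0}^{2k}p_j^2\ge\frac{R^2}8e^{-4k\theta}.\tag{6}$$

*Step 2.* Verify Assumption 2. We have $\nabla f_i(0)=\nabla f(0)$, whose norm is at most $\|s^\star\|$. The terms of (5) other than $\gamma\varphi_{H_i}$ together have a 1-Lipschitz gradient.

By Lemma 3 iii), $\|H_i\|\le\|u_i\|+\|u_i'\|+1\le29\Lambda(R)$. So $\gamma\nabla\varphi_{H_i}$ is Lipschitz with constant $\Lambda(R)/4$. It vanishes at the origin and outside the ball of radius $2R$, so its norm is at most $\omega(R)/2$. Its increment over a distance $r$ is therefore at most $\min\{\Lambda(R)r,\omega(R)\}\le\omega(r)$.

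**Part 2.** Show that each block $z_l$ takes $m$ rounds to cross.

*Step 1.* Use the symmetry of the network. For $\pi\in\Gamma$, let $O_\pi$ fix each $y_l$ and act as $\hat\Pi$ on each $z_l$. By Lemma 3 i), $f_{\pi(i)}=f_i\circ O_\pi^{\mathrm T}$. The two admissibility conditions and the invariance of $\mathcal L$ give, by induction on $t$,
$$\mu^t_{\pi(i)}=O_\pi\mu_i^t,\qquad e^t_{\pi(i)}=O_\pi e_i^t.\tag{7}$$

*Step 2.* Use the symmetry of each cost. For $0\le t\le T$, write $t=(l-1)m+j$ with $0\le j<m$. Then $1\le l\le k$. Let $V_i^t$ be the subspace of points $s$ such that
$$z_l\in\{[MU]_i:M\in\mathcal F_j\}$$
and all coordinates after $z_l$ vanish. These subspaces increase with $t$ and contain the $y_0$-axis.

For $s\in V_i^t$, the $z_l$-component of $H_is$ is $y_{l-1}u_i$. Its $y_l$-component is $\langle u_i',z_l\rangle$, which is zero by Lemma 3 iv). All later components vanish. Thus $H_iV_i^t\subseteq V_i^t$.

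Let $Q$ equal $I$ on $V_i^t$ and $-I$ on its orthogonal complement. Since $H_i$ is symmetric, $Q$ commutes with it. Hence $f_i\circ Q=f_i$. Suppose all vectors received by agent $i$ in the first $t$ rounds lie in $V_i^t$. By isotropy, $Q$ fixes every vector that the agent computes next. So those vectors also lie in $V_i^t$.

*Step 3.* Carry out the induction. The supposition of Step 2 is vacuous for $t=0$. Assume it for some $t<T$ and all agents, and consider one vector entry of the messages in round $t+1$. At every agent, its coordinates after $z_l$ vanish.

If $j=m-1$, the vector received by agent $i$ therefore lies in $V_i^{t+1}$. Suppose $j<m-1$. Choose one agent $i$ in each orbit, and write its $z_l$-component as $[M^{(i)}U]_i$ with $M^{(i)}\in\mathcal F_j$. By (7) and Lemma 3 i), the same matrix $M^{(i)}$ works throughout that orbit. Combine these matrices using the diagonal indicators of the orbits. The stacked $z_l$-components then equal $MU$ for a single $M\in\mathcal F_j$. The received components are $\mathcal LMU$, and $\mathcal LM\in\mathcal F_{j+1}$. This completes the induction.

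Every output thus lies in $V_i^T$, so $y_k$ and all later coordinates vanish. By (6), $\|x_i-s^\star\|\ge Re^{-2k\theta}/3$. Since $k\le T/m+1$ and $\theta\le(\gamma\kappa)^{-1/2}$, this gives (4). ∎

**Remark 3.** Splitting a chain among agents goes back to [5], [6], and a chain with separately counted constraint operations appears in [13]. The symmetry principle behind (7) is due to Angluin [14]. The new ingredient is Lemma 3. It produces large local couplings that cancel in the average and hide the next coordinate from all filters of low degree, even when every agent is a neighbor of every other.

### B. Matching Algorithm and Convergence Analysis

The upper bound uses accelerated gradient tracking with several consensus steps per iteration, in the manner of [7]. Put $\tau=\kappa^{-1/2}$. Stack the agents' vectors as rows, and let $G(Y)$ have rows $\nabla f_i([Y]_i)$. For an averaging matrix $M$, start from $X_0=P_0=0$ and $Z_0=G(0)$, and iterate
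$$
\begin{aligned}
Y_k&=(X_k+\tau P_k)/(1+\tau),\\
X_{k+1}&=M(Y_k-Z_k),\\
P_{k+1}&=M\big((1-\tau)P_k+\tau Y_k-Z_k/\tau\big),\\
Z_{k+1}&=MZ_k+G(Y_{k+1})-G(Y_k).
\end{aligned}\tag{8}
$$
If $M\in\mathcal F_d$, the products that make up $M$ can be evaluated in parallel. Algorithm (8) is then admissible and uses $d$ rounds per iteration.

**Theorem 2.** Let $0<\epsilon\le1$. Choose $r>0$ with $\omega(r)\le\epsilon/(32\kappa)$, and put $\ell=1+\Lambda(r)$. Then
$$T^\star(\epsilon)\le\Big\lceil4\sqrt\kappa\log\frac{3\sqrt\kappa}\epsilon\Big\rceil\,d\Big(\frac1{200\kappa^{3/2}\ell^2}\Big).\tag{9}$$

*Proof.* Choose $M$ with $\|M-J\|\le\delta:=\tau^3/(200\ell^2)$. Let $|X|$ be the root mean square of the row norms of $X$, and put $X^\perp=(I-J)X$. Bars denote averages over the agents. By (3),
$$|G(Y)-G(Y')|\le\ell\,|Y-Y'|+\omega(r).\tag{10}$$

Put $\eta_k=(1-\tau/4)^k$ and $h=\tau/(8\ell)$. Let $K$ be the first index with $\eta_K\le\epsilon\tau/3$. Then $\eta_K\ge\epsilon\tau/4$, so $\omega(r)\le\tau\eta_k/8$ for $k\le K$. We prove by induction that, for $k\le K$,
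$$E(\bar X_k,\bar P_k)\le2\eta_k,\qquad|X_k^\perp|,|P_k^\perp|\le h\eta_k,\qquad|Z_k^\perp|\le16\ell\eta_k/\tau.\tag{11}$$
These bounds hold at $k=0$. The first two imply that $X_k$ and $Y_k$ are within $3\eta_k/\tau$ of $\mathbf 1s^{\star\mathrm T}$ in the norm $|\cdot|$.

Assume (11) for some $k<K$. Since $M$ is averaging, $\bar Z_k$ is the average of the rows of $G(Y_k)$. By (10),
$$\|\bar Z_k-\nabla f(\bar Y_k)\|\le\ell h\eta_k+\omega(r)\le\tau\eta_k/4.$$
The averages follow the step of Lemma 2, so $E(\bar X_{k+1},\bar P_{k+1})\le2\eta_{k+1}$. Next,
$$|X_{k+1}^\perp|,\ |P_{k+1}^\perp|\le\delta\,(h+16\ell/\tau^2)\,\eta_k\le\tfrac34h\eta_k\le h\eta_{k+1}.$$
It follows that $|Y_{k+1}-Y_k|\le7\eta_{k+1}/\tau$. Applying (10) again gives
$$|Z_{k+1}^\perp|\le\delta|Z_k^\perp|+8\ell\eta_{k+1}/\tau\le16\ell\eta_{k+1}/\tau.$$
This proves (11). The error of $X_K$ is at most $3\eta_K/\tau\le\epsilon$, and $K$ is at most the first factor in (9). ∎

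**Corollary 1.** There is an absolute constant $C_1$ for which the following hold on every strongly connected digraph and for every $\Gamma$.

i) If $\omega(r)=r^\alpha$ with $0<\alpha<1$, and $\epsilon^{1-\alpha}\le(C_1\kappa\nu)^{-6}$, then
$$\frac1C\le\frac{T^\star(\epsilon)}{\sqrt\kappa\,\log(1/\epsilon)\,d(\epsilon^{1-\alpha})}\le\frac C\alpha.$$

ii) If $\omega(r)=\hat lr$ with $\hat l\ge(C_1\kappa\nu)^3$, and $\epsilon\le(C_1\kappa)^{-2}$, then
$$T^\star(\epsilon)\asymp\sqrt\kappa\,\log(1/\epsilon)\,d(1/\hat l).$$

iii) If $\omega$ is not Lipschitz, then for all $\epsilon$ below a threshold depending on $\mathcal G,\Gamma,\kappa,\omega$,
$$T^\star(\epsilon)\asymp\sqrt\kappa\,\log(1/\epsilon)\,d(0).$$

*Proof.* Theorem 1 gives
$$T^\star(\epsilon)\ge C^{-1}\sqrt\kappa\;d\big(\nu^{3/2}/\Lambda(R)\big)\log\frac R{C\epsilon}.\tag{12}$$

For i), put $\delta=\epsilon^{1-\alpha}$. With $R=\sqrt\epsilon$, the argument of $d$ in (12) is at most $\delta^{1/4}$. With $r=(\epsilon/(32\kappa))^{1/\alpha}$, one has $\Lambda(r)\le\delta^{-2/\alpha}$, so the argument of $d$ in (9) is at least $\delta^{5/\alpha}$. Now apply Lemma 1 ii).

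For ii), take $R=1$. The two arguments are then at most $\hat l^{-1/2}$ and at least $\hat l^{-3}$, and Lemma 1 ii) applies again.

For iii), use Lemma 1 i) to fix $R$ so small that the factor $d(\cdot)$ in (12) equals $d(0)$. Then let $\epsilon\to0$ in (9) and (12). ∎

**Remark 4.** Algorithm (8) uses knowledge of the network, $\kappa$ and $\omega$, so it is not fully distributed in the sense of [1]. The lower bound holds even with this knowledge, and hence also for admissible algorithms that lack it.

## IV. Illustrative Examples

### A. Example 1

Let $S$ be the cyclic shift on $\mathbb R^N$, with $(Sx)_j=x_{j-1}$. For $0<\beta<1$, consider the complete network with Laplacian
$$\mathcal L=I-\beta B-(1-\beta)J.\tag{13}$$
Take $B$ and an associated number $\rho>1$ in one of two ways:

- Directed case: $B=S$ and $\rho=1/\beta$.
- Undirected case: $B=(2I+S+S^{-1})/4$ and $\rho=\dfrac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}$.

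Let $\Gamma$ contain the cyclic shifts, so that $\nu=1$. We claim that, for $0<\delta\le1/6$,
$$d(\delta)\asymp\min\Big\{N,\ 1+\frac{\log(1/\delta)}{\log\rho}\Big\}.\tag{14}$$

An averaging matrix in $\mathcal F_d$ has the form $M=q(I-\mathcal L)$, with $\deg q\le d$ and $q(1)=1$. It satisfies $M-J=q(\beta B)(I-J)$. In the directed case, $q(t)=t^d$ has error $\rho^{-d}$. In the undirected case, the normalized Chebyshev polynomial of $[0,\beta]$ has error at most $2\rho^{-d}$. Together with Lemma 1 i), this proves the upper bound in (14).

For the lower bound, suppose $N\ge6d+2$, and read indices modulo $N$. Let $\zeta$ be the indicator of $\{0,\dots,d\}$. Put $z_j=\rho^j$ and $z_{j+3d+1}=-\rho^j$ for $-d\le j\le2d$, with all other entries zero. Then $z\perp\mathbf 1$. By the choice of $\rho$, one has $\langle z,(\beta B)^j\zeta\rangle=\langle z,\zeta\rangle$ for $0\le j\le d$. Hence
$$\|M-J\|\ge\frac{\langle z,\zeta\rangle}{\|z\|\,\|\zeta\|}\ge\frac{\rho^{-2d}}{\sqrt6}.$$
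So either $d(\delta)\ge N/7$ or $d(\delta)\ge\log(1/\delta)/(4\log\rho)$. Since also $d(\delta)\ge1$, the claim follows.

**Corollary 2.** Fix $\kappa\ge2$ and $0<\beta<1$. Let $\bar T(\epsilon)$ be the supremum of $T^\star(\epsilon)$ over all balanced digraphs with $\|I-\mathcal L-J\|\le\beta$, with $\Gamma$ the full automorphism group. Then $\bar T(\epsilon)=O(\log(1/\epsilon))$ if and only if $\omega$ is Lipschitz. For $\omega(r)=r^\alpha$ with $0<\alpha<1$,
$$\bar T(\epsilon)=\Theta(\log^2(1/\epsilon)).$$
The lower bound is attained on complete digraphs with $O(\log(1/\epsilon))$ agents. The constants here depend on $\kappa,\beta,\omega$.

*Proof.* On these digraphs, $(I-\mathcal L)^d$ is averaging and has error at most $\beta^d$. Theorem 2 then gives both upper bounds.

Suppose $\omega$ is not Lipschitz. Take the directed network (13) with $N=\lceil\log\Lambda(\sqrt\epsilon)\rceil$, and put $R=\sqrt\epsilon$. For small $\epsilon$, (12) and (14) bound $T^\star(\epsilon)$ below by a positive multiple of $\log(1/\epsilon)\log\Lambda(\sqrt\epsilon)$. The last factor tends to infinity, and it equals $\frac{1-\alpha}2\log(1/\epsilon)$ in the Hölder case. ∎

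**Remark 5.** Nonconvexity is essential to the size of the loss. Take the directed network (13) with $\beta=1/2$, which has diameter one and $d(0)=N-1$. For any non-Lipschitz modulus, Corollary 1 iii) gives $T^\star(\epsilon)\asymp N\sqrt\kappa\log(1/\epsilon)$ for small $\epsilon$. If the local costs are convex, Assumption 1 makes each local gradient $N$-Lipschitz. Theorem 2 then replaces the factor $N$ by $O(\log(\kappa N))$.

**Remark 6.** Take the undirected network (13) with $\beta\ge1/2$ and $N\ge\log\hat l/\sqrt{1-\beta}$. Under the conditions of Corollary 1 ii),
$$T^\star(\epsilon)\asymp\sqrt{\frac{\kappa}{1-\beta}}\,\log\hat l\,\log\frac1\epsilon.$$
In this range the bound of [7], including its extra logarithm, is optimal among admissible algorithms.

**Remark 7.** The obstruction persists on unbalanced digraphs of diameter two. With $\mathcal L$ from (13), consider
$$\mathcal L\otimes I_2+I_N\otimes\begin{pmatrix}1&-1\\-2&2\end{pmatrix}.$$
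The cyclic group has two orbits, so $\nu=2$. Every filter of degree $d$ has the form $\sum_{j\le d}\mathcal L^j\otimes B_j$. Compressing an averaging filter by the isometry $I_N\otimes\mathbf 1_2/\sqrt2$ gives an averaging filter for (13) with no larger degree or error. So the lower bound in (14) still holds.

### B. Example 2

The preceding bounds count rounds. This example shows what can happen to (1) under continuous, instantaneous communication.

Take three agents on the complete graph with unit weights, and let $0<\alpha<1$. Let $b_1,b_2,b_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Define $f_i(0)=0$ and
$$f_i(s)=\tfrac12\|s\|^2-\frac{\|s\|^{\alpha-1}}{1+\alpha}\big(2\langle b_i,s\rangle^2-\|s\|^2\big).$$
The second term is homogeneous of degree $1+\alpha$ and smooth away from the origin, so its gradient is $\alpha$-Hölder. The three second terms sum to zero, so $f(s)=\frac12\|s\|^2$.

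Algorithm (1) has solutions of the form $x_i=yb_i$, $v_i=zb_i$, $\sigma_i=\sigma$, where
$$\dot y=g\,(|y|^\alpha\operatorname{sgn}y-y)-3ky-3z,\qquad\dot z=3ky,\qquad\dot\sigma=9y^2.$$
Here $k=\sigma+9y^2$ and $g=1/w_i^i\in[1,3]$. We show that $\sigma(t)\to\infty$ along every such solution with $\sigma(0)>0$ and $(y(0),z(0))\ne(0,0)$.

The sum $q=y+z$ satisfies
$$\dot q=-3q+3y+g\,(|y|^\alpha\operatorname{sgn}y-y).$$
Hence $y^2+q^2$ grows at most exponentially, and solutions exist for all time.

Suppose $\sigma$ is bounded. Then $y\in L^2$, so $q$ is bounded. The cubic damping in the equation for $y$ makes $y$ bounded, and then $\dot y$ is bounded as well. Barbalat's lemma gives $y\to0$. It follows that $q\to0$ and $z\to0$.

On the other hand, $V=y^2/2+z^2/(2\sigma)$ satisfies
$$\dot V=g|y|^{1+\alpha}-y^2\Big(g+3k-\frac{27yz}\sigma+\frac{9z^2}{2\sigma^2}\Big).$$
Since $\alpha<1$ and $\sigma$ stays in a compact subset of $(0,\infty)$, there is $V_0>0$ such that $\dot V\ge0$ whenever $V\le V_0$. Thus $V(t)\ge\min\{V(0),V_0\}>0$ for all $t$. This contradicts $y,z\to0$, so the gains are unbounded.

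## V. Conclusion

For admissible algorithms and a smooth, strongly convex average cost, the communication cost of rough nonconvex local costs has been determined on every strongly connected digraph. In the worst case, each step of an optimal centralized method must be paid for with an accurate network average, and the local modulus sets the required accuracy. The Lipschitz assumption of [1] therefore cannot be weakened while keeping a size-independent exponential rate. Two questions remain: whether the factor $1/\alpha$ in Corollary 1 can be removed, and whether a fully distributed algorithm attains the same bounds.
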